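# Density estimation when group membership is missing not at random: identification and optimal rates under rough verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of a subpopulation density with partly missing membership rely on the missing at random (MAR) assumption. We show that smoothness can take the place of MAR when the probability of verifying membership is less smooth than the densities. Suppose that the subpopulation densities and an unknown selection odds ratio function are smooth and positive, and that verification probabilities stay away from zero and one. Then the density, multiplied by the prevalence, is identified at a point if and only if the verification probability fails to be smooth near that point. If the odds ratio is constant, one such point identifies the whole density. No instrument, shadow variable or parametric model is used.

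For $\gamma$-smooth densities in dimension $m\le 4\gamma/3$, and verification rules of exact non-integer smoothness $\alpha<\gamma$, we determine the minimax rate. It is the slowest of five explicit rates, and it can be attained without knowing $\alpha$. For a univariate density with $\gamma=2$ and a constant odds ratio, it equals the complete-data rate $n^{-4/5}$ exactly when $1/5\le\alpha\le2/5$. With a constant odds ratio, the complete-data rate is also attained when the rule has an upward step at a known cutoff, for any covariates that permit a sufficiently accurate pilot estimate.

**Keywords:** density function; minimax rate; missing not at random (MNAR); nonparametric identification; verification bias

## 1 Introduction

In diagnostic studies a screening outcome is recorded for everyone, while disease status is verified for only some subjects. Tang et al. (2012) estimated the density of the outcome among the diseased by inverse probability weighting (IPW). He, Wang and Tang (2017) replaced the weights with a prediction model and obtained the mean score (MS) and Begg–Greenes (BG) kernel estimates. Once their models have to be fitted, all three estimates require MAR. Clinicians, however, often refer patients on the strength of impressions that are never recorded. He et al. end their paper by asking how much a failure of MAR matters, and how to proceed when membership is missing not at random.

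The available answers bring in outside information. One may vary a selection parameter in a sensitivity analysis (Scharfstein et al., 1999; Rotnitzky et al., 2006), or impose parametric or index structure (Liu and Zhou, 2010; Miao et al., 2016; Kim and Lee, 2025). One may also find a variable that is excluded from the selection model (Wang et al., 2014) or from the outcome model (Tchetgen Tchetgen and Wirth, 2017; Sun et al., 2018).

We use a feature already present in the setting of He et al. Their densities are smooth, whereas the verification rule in their data example has a step. Suppose the data are corrected for selection with a wrong odds ratio. The corrected density then inherits the irregularities of the verification rule, and only the right odds ratio removes them.

In this paper we turn this observation into a theory of identification and optimal estimation. Assuming a smooth odds ratio, Theorem 1 gives a necessary and sufficient condition for identification. Theorem 2 shows that for nowhere smooth rules the odds ratio scale can be replaced by an unknown curved link. The main result, Theorem 4, gives the exact order of the minimax risk when the dimension is at most $4/3$ times the smoothness of the densities. The odds ratio there may be an unknown function, so that no part of the model is parametric. Theorem 5 treats a rule with a step and a constant odds ratio.

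The idea that a difference in smoothness can identify a parameter has two precedents. Regression discontinuity designs use a jump in an assignment probability (Hahn et al., 2001), and Bertanha and Imbens (2020) use such a jump to test for selection. In spatial statistics, a linear effect is identified when the exposure is rougher than an unmeasured confounder (Paciorek, 2010; Gilbert et al., 2024, Proposition 1). Datta and Stein (2025) characterize consistent estimability for Gaussian fields, and Huang (2026) obtains minimax rates in a spectral version of that model. Theorem 1 is a nonlinear, local counterpart of these identification results.

Our estimation problem differs from the spatial one in three ways. The rough function is seen only through binary verification indicators, it enters nonlinearly, and the unknown coefficient may be a function. We handle this with second-order estimates and mixture lower bounds in the tradition of Robins et al. (2008, 2009) and Kennedy et al. (2024). Recent rate results for densities with missing data, such as Chérief-Abdellatif and Näf (2026), assume MAR. We know of no earlier rate for the model studied here.

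Section 2 reviews the existing estimates and Section 3 treats identification. We construct a new estimate in Section 4, and choose its bandwidths and prove its optimality in Section 5. Section 6 covers rules with a cutoff, and Section 7 discusses limitations.

## 2 Existing Methods

Let $T$ be the outcome, $\mathbf x$ the covariates, and $Z=(T,\mathbf x)\in[0,1]^m$. Let $D\in\{0,1\}$ indicate disease and $R\in\{0,1\}$ indicate verification. We observe $n$ independent copies of $(Z,R,RD)$.

Write $f_j(z)$ for the joint density of $Z$ and $\{D=j\}$, and put $g=f_0+f_1$ and $p=\int f_1$. The density of $Z$ among the diseased is $f=f_1/p$. The density of $T$ among the diseased is $f_T=\int f\,d\mathbf x$. Without covariates, $m=1$ and $f=f_T$.

Let $\pi_j(z)=\Pr(R=1\mid Z=z,D=j)\in(0,1)$. Every such mechanism is described by $\pi_1$ and the selection odds ratio
$$\lambda(z)=\frac{\pi_1(z)/\{1-\pi_1(z)\}}{\pi_0(z)/\{1-\pi_0(z)\}}. \tag{2.1}$$
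MAR is the case $\lambda\equiv1$. Knowing the law of the observed data is equivalent to knowing
$$a=\pi_1f_1,\qquad b=\pi_0f_0,\qquad u=g-a-b,$$
which are the densities of verified cases, verified controls and unverified subjects. For a positive function $l$, define
$$F_l(a,b,u)=a+\frac{au}{a+lb}. \tag{2.2}$$
Then $f_1=F_\lambda$. With correctly fitted models for the observed data, the numerators of the IPW, MS and BG estimates all target $\int F_1\,d\mathbf x$. Lemma 1 in the Appendix gives
$$F_l-f_1=-(l-\lambda)\phi_l,\qquad \phi_l=\frac{f_0(f_1-a)}{N+lf_0},\qquad N=a+\lambda(f_1-a). \tag{2.3}$$
Wrongly assuming MAR therefore produces an error of order $|\lambda-1|$ in $f_1$.

Every $l$ is compatible with the data. Indeed, the choice
$$\tilde f_1=F_l,\qquad \tilde f_0=g-F_l,\qquad \tilde\pi_1=a/\tilde f_1,\qquad \tilde\pi_0=b/\tilde f_0 \tag{2.4}$$
reproduces $(a,b,u)$ and has odds ratio $l$. This is why $\lambda$ is usually treated as a sensitivity parameter.

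## 3 Identification Based on Smoothness

For $s>0$, let $C^s$ contain the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. The norm $\|\cdot\|_s$ is the largest of these Hölder constants and of the sup norms of the derivatives of order below $s$.

Fix $0<\gamma\le\beta\le\infty$. Assume that $f_0,f_1\in C^\gamma$ and $\lambda\in C^\beta$ are positive. **By convention, $\beta=\infty$ means that $\lambda$ is constant.** Assume also that $\pi_1$ is measurable and bounded away from 0 and 1. Clearing denominators in (2.1) gives
$$f_0\,a-\lambda f_1\,b-(1-\lambda)\,ab=0. \tag{3.1}$$
This is a quadratic relation between two observable functions, and its coefficients are smooth.

Let $\mathcal S$ be the set of points that have no neighborhood on which $\pi_1$ agrees almost everywhere with a $C^\gamma$ function.

**Theorem 1** *Under the assumptions above, the following hold.*

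*(a) If $\beta<\infty$, each of $f_1(z)$ and $\lambda(z)$ is identified if and only if $z\in\mathcal S$. The function $f$ is identified if and only if $\mathcal S=[0,1]^m$.*

*(b) If $\lambda$ is constant, each of $f_1$ and $\lambda$ is identified if and only if $\mathcal S$ is nonempty. In that case $p$, $f$ and $f_T$ are identified.*

We prove Theorem 1 in the Appendix. It implies that MAR is testable on $\mathcal S$.

The odds ratio scale is not essential. Suppose that a clinician forms an unrecorded impression, independent of $Z$ given $D$, and verifies when it exceeds a level depending on $Z$. Then $\pi_1$ is a fixed unknown function of $\pi_0$. The next theorem covers this situation.

**Theorem 2** *Consider the model in which $f_0,f_1$ are positive and continuously differentiable, $\pi_0$ is continuous, and $\log\pi_1=\Lambda(\log\pi_0)$ for an unknown twice continuously differentiable $\Lambda$ on $(-\infty,0)$. Suppose that at the true distribution $f_1/f_0$ is not constant, $\Lambda''$ never vanishes, and $\pi_0$ is continuously differentiable on no open set. Then $f_0$ and $f_1$ are identified.*

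The proof is also in the Appendix. Every constant odds ratio other than 1 satisfies the condition on $\Lambda''$. Some such condition is needed, because $\pi_1=\pi_0$ cannot be distinguished from $\pi_1=k\pi_0$ with $k$ near 1.

## 4 Methods Based on the Quadratic Identity

Theorem 1(a) shows that a nonparametric odds ratio requires a rule that is rough everywhere. We now quantify this roughness. All bandwidths are powers of $1/2$. Let $\Pi^k_\delta$ be the $L_2$ projection onto functions that are polynomials of degree at most $k$ on each dyadic cube of side $\delta$. Put $r=\lceil\gamma\rceil$.

Let $\Theta$ be the set of triples $\theta=(f_0,f_1,\lambda)$ with $\|f_j\|_\gamma\le L$, $\|\lambda\|_\beta\le L$ and all components at least $1/L$. For $0<\alpha<\gamma$, let $\mathcal P_\alpha$ contain the distributions for which
$$\theta\in\Theta,\qquad 1/L\le\pi_1\le1-1/L,\qquad \|a\|_\alpha\le L, \tag{4.1}$$
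and, for every dyadic cube $S$ with side $\delta$,
$$\frac1{|S|}\int_S(a-\Pi^{2r}_\delta a)^2\ \ge\ \kappa^2\delta^{2\alpha}. \tag{4.2}$$
Thus $a=f_1\pi_1$ has smoothness exactly $\alpha$. Since $f_1$ is smoother, the roughness comes from the verification rule. Condition (4.2) involves only the observed-data law, and it resembles the self-similarity conditions of Giné and Nickl (2010).

Choose a power of two $M_0$ such that $\|a-\Pi^{2r}_{\delta/M_0}a\|_\infty\le\kappa\delta^\alpha/2$ for all $\delta$ whenever $\|a\|_\alpha\le L$. The orthogonal projection $Q=\Pi^{2r}_{\delta/M_0}-\Pi^{2r}_\delta$ extracts the fluctuations at scale $\delta$. For every cube $S$ of that side,
$$|Qa|\le C\delta^\alpha,\qquad \int_S(Qa)^2\ge\kappa^2\delta^{2\alpha}|S|/4. \tag{4.3}$$
We shall estimate $Qa$ and use it as a weight in (3.1).

Split the sample into three equal parts, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Put $A=RD$ and $B=R(1-D)$. If $\{\chi_k\}$ is an orthonormal basis for the range of a projection $\Pi$, then $\sum_k\chi_k\mathbb P_j[A\chi_k]$ is unbiased for $\Pi a$. Let $\hat a_\epsilon$ be this estimate of $\Pi^{4r}_\epsilon a$ from the second part. Let $\widehat{Qa}$ be the corresponding estimate of $Qa$ from the third part.

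For a candidate $\tilde\theta\in\Theta$, write $\tilde s=(\tilde f_0,-\tilde\lambda\tilde f_1,\tilde\lambda-1)$ and $\bar s=\Pi^r_\ell\tilde s$. The left side of (3.1), integrated against a weight $w$, is estimated by
$$\hat M_\epsilon(w)=\mathbb P_1\big[w\,(\bar s_1A+\bar s_2B+\bar s_3\hat a_\epsilon B)\big].$$

To estimate at $z_0$, take the dyadic cubes $J_0\subset I$ that contain it, with sides $\ell\le h$. When $\beta=\infty$, take $h=1$ and read $h^\beta$ as 0. We use two families of weights.

- For each dyadic $J\subset I$ of side $\ell$, let $\Phi_J$ contain the monomials of degree at most $2r$, rescaled to $J$ and set to zero outside it.
- Define $\Phi_I$ in the same way, with degree at most $\lceil\beta\rceil$, or degree 0 if $\beta=\infty$. For $\varphi\in\Phi_I$, let $\varphi^\flat$ be the step function that equals $\varphi(z_S)$ on each $\delta$-cube $S$, where $z_S$ is the center of $S$.

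Set
$$\hat\mu_J=\ell^{-m}\sum_{\varphi\in\Phi_J}\Big\{|\hat M_{\epsilon_1}(\varphi)|+\Big|\int\varphi(\tilde f_0+\tilde f_1)-\mathbb P_1\varphi\Big|\Big\},\qquad 
\hat\mu_*=h^{-m}\delta^{-2\alpha}\sum_{\varphi\in\Phi_I}\big|\hat M_{\epsilon_2}(\varphi^\flat\widehat{Qa})\big|,$$
and
$$\hat\Gamma(\tilde\theta)=\hat\mu_{J_0}+\operatorname{avg}_{J\subset I}\hat\mu_J+\hat\mu_*.$$
Choose $\tilde\theta$ from a countable uniformly dense subset of $\Theta$ so that it minimizes $\hat\Gamma$ to within $1/n$. Let $(\hat f_0,\hat f_1,\hat\lambda)(z_0)$ be its value at $z_0$. Finally, put $\hat f=\hat f_1/\int\hat f_1$.

**Theorem 3** *Let $\gamma>m/2$ and $0<\alpha<\gamma\le\beta\le\infty$. There are constants $c,C>0$ with the following property. If $\epsilon_1\le\ell\le\min(c,h)$ and $M_0\epsilon_2\le\delta\le\min(\ell,ch)$, then uniformly over $\mathcal P_\alpha$ and $z$,*
$$\mathrm E\{\hat f(z)-f(z)\}^2+\mathrm E\{\hat\lambda(z)-\lambda(z)\}^2\le C(\mathsf b^2+V_1+V_2),$$
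*where*
$$\mathsf b=\ell^\gamma+h^\beta+\delta^{\gamma-\alpha}+\epsilon_1^{2\alpha}+\epsilon_2^{2\alpha}\delta^{-\alpha},$$
$$V_1=\frac1{n\ell^m}\Big(1+\frac1{n\epsilon_1^m}\Big),\qquad V_2=\frac1{nh^m\delta^{2\alpha}}\Big(1+\frac1{n\epsilon_2^m}\Big)\Big(1+\frac1{n\delta^{m+2\alpha}}\Big).$$

The proof, given in the Appendix, uses (4.2) only at the chosen scale $\delta$. The bound therefore also applies to rules that fluctuate on just one fine scale.

## 5 Bandwidth Selection and the Minimax Rate

Balancing the terms in Theorem 3 leads to five exponents:
$$e_1=2+\frac m\gamma,\qquad e_2=1+\frac m{2\gamma}+\frac m{4\alpha},\qquad e_3=\frac m\beta+\frac{2\gamma}{\gamma-\alpha},$$
$$e_4=\frac m{2\beta}+\frac{2\gamma+2\alpha+m}{2(\gamma-\alpha)},\qquad e_5=\frac m{2\beta}+\frac{\gamma(4\alpha+m)}{4\alpha(\gamma-\alpha)}.$$
Let $e_*=\max_ie_i$ and $\Delta=n^{-1/e_*}$. Rounding down to powers of $1/2$, we take
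$$\ell=\Delta^{1/\gamma},\quad h=\Delta^{1/\beta},\quad \delta=\Delta^{1/(\gamma-\alpha)},\quad \epsilon_1=n^{-1/m}\wedge\ell^{\gamma/(2\alpha)},\quad \epsilon_2=n^{-1/m}\wedge\delta^{\gamma/(2\alpha)}. \tag{5.1}$$

**Theorem 4** *Let $3m/4\le\gamma\le\beta\le\infty$, and let $\alpha\in(0,\gamma)$ be a non-integer. Suppose that $L\ge3$ and that $\kappa>0$ is sufficiently small.*

*(a) The minimax mean integrated squared error (MISE) satisfies*
$$\inf_{\check f}\ \sup_{\mathcal P_\alpha}\ \mathrm E\int(\check f-f)^2\ \asymp\ n^{-2/e_*}.$$
*The estimate of Section 4 with bandwidths (5.1) attains this rate.*

*(b) If $\alpha$ is only known to lie in a compact subinterval of $(0,\gamma)$, a single estimate attains the same rate, with no logarithmic loss.*

*(c) If $\lambda$ is constant and $\alpha\ge\gamma m/(2\gamma+m)$, then $n^{-2/e_*}$ is also the minimax MISE for the marginal density $f_T$.*

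The Appendix contains the proof. The exponent $e_1$ gives the complete-data rate. The exponent $e_2$ has the form found by Kennedy et al. (2024) for treatment effects, and it measures the cost of fluctuations too fine to be resolved. The other three exponents come from learning $\lambda$:

- $e_3$ applies when the informative fluctuations can be estimated individually;
- $e_4$ applies when they can be detected only in aggregate;
- $e_5$ applies when still finer fluctuations can conceal them.

For a univariate density with $\gamma=2$ and an unknown constant odds ratio, the result is as follows ($\alpha\ne1$).

| Smoothness of the rule | Minimax MISE |
|---|---|
| $0<\alpha\le1/5$ | $n^{-8\alpha/(5\alpha+1)}$ |
| $1/5\le\alpha\le2/5$ | $n^{-4/5}$ |
| $2/5\le\alpha\le3/2$ | $n^{-(2-\alpha)/2}$ |
| $3/2\le\alpha<2$ | $n^{-(8-4\alpha)/(5+2\alpha)}$ |

The rate is not monotone in $\alpha$. A very rough rule is hard to adjust for, while a nearly smooth rule says little about $\lambda$. In between, dropping MAR leaves the complete-data rate intact. If $\lambda$ is instead an unknown function in $C^2$, the rate at $\alpha=1/2$ is $n^{-12/19}$.

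## 6 Verification Rules with a Cutoff

Referral guidelines often create a step in the verification probability. For such rules a modification of the MS estimate is enough, and smoothness in the covariates is not needed. In this section $\mathbf x$ takes values in an arbitrary measurable space, and $d\mathbf x$ denotes a dominating probability measure. We assume the following.

(C1) The odds ratio $\lambda$ is constant. The values of $\lambda,f_0,f_1$ lie in $[1/L,L]$, and those of $\pi_1$ lie in $[1/L,1-1/L]$. Each $f_j(\cdot,\mathbf x)$ is $L$-Lipschitz, and $\|pf_T\|_\gamma\le L$ for some $\gamma\ge1$.

(C2) Each $\pi_1(\cdot,\mathbf x)$ is $L$-Lipschitz on both sides of a known $t_0\in(0,1)$. Its jump at $t_0$ is nonnegative, and the integral of the jump over $\mathbf x$ is at least $\kappa$.

(C3) An independent sample provides an estimate $\hat q$ of $q=(a,b,u)/g$. Its components lie in a fixed compact subset of $(0,1]$, and $\sup_t\mathrm E\big(\int|\hat q-q|^2d\mathbf x\big)^2\le\varepsilon_n^4$.

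Condition (C3) concerns a regression of observed variables on $Z$, so it does not involve the unknown odds ratio. With $F_l$ as in (2.2), define
$$U_i(l)=\nabla F_l\{\hat q(Z_i)\}\cdot(A_i,B_i,1-R_i).$$
At $l=1$ this is the MS weight plus the usual augmentation term.

Let $K$ be a bounded kernel on $[0,1]$ that reproduces polynomials of degree below $\gamma$ at 0. Put $K_h=K(\cdot/h)/h$ with $h=n^{-1/(2\gamma+1)}$. We choose the odds ratio that makes the estimated density continuous at the cutoff:
$$\hat\lambda=\arg\min_{1/L\le l\le L}\Big|\frac1n\sum_i\{K_h(T_i-t_0)-K_h(t_0-T_i)\}U_i(l)\Big|,$$
$$\hat f_T(t)=\frac{n^{-1}\sum_iK_h\{\pm(T_i-t)\}U_i(\hat\lambda)}{n^{-1}\sum_iU_i(\hat\lambda)}.$$
The sign is $+$ for $t\le1/2$ and $-$ otherwise. We truncate the numerator to $[0,L]$ and the denominator to $[1/L,1]$.

**Theorem 5** *Under (C1)–(C3),*
$$\mathrm E(\hat\lambda-\lambda)^2+\sup_t\mathrm E\{\hat f_T(t)-f_T(t)\}^2\le C\big(n^{-2\gamma/(2\gamma+1)}+\varepsilon_n^4\big).$$

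See the Appendix for the proof. For $\gamma=2$, a pilot error $\varepsilon_n=O(n^{-1/5})$ gives the complete-data rate $n^{-4/5}$. Without covariates, histograms on the two sides of $t_0$ give $\varepsilon_n=O(n^{-1/3})$, which is enough.

## 7 Discussion

Smoothness of the subpopulation densities is usually regarded as a device for controlling bias. We have shown that it also carries information about nonignorable verification, and Theorem 4 measures how much. Theorem 5 suggests a use in study design, since a step in the referral rule can remove the need for MAR.

The approach has its own assumptions. The irregularity must come from the verification rule. A true jump in the density or in the odds ratio at the cutoff would be misread as selection. Verification probabilities must also stay away from zero, so the results do not cover groups that are never verified.

Several questions remain open. We have not determined the rate for $\gamma<3m/4$, or any rate under the unknown link of Theorem 2. With covariates, the rate in Theorem 4 is always an upper bound for $f_T$, but we have shown it to be sharp only in case (c). The estimate of Section 4 uses $\gamma,\beta,L$ and $\kappa$, and it was not designed for fast computation. We have not carried out a numerical study.

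## Appendix

Throughout, $c$, $C$ and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on the bandwidths. We begin with the algebra shared by the proofs. For a candidate $\tilde\theta$, put
$$y=\tilde\lambda-\lambda,\qquad G=\tilde f_0+\tilde f_1-g,\qquad \Psi=\tilde f_0a-\tilde\lambda\tilde f_1b-(1-\tilde\lambda)ab,$$
$$\Xi_0=\lambda f_1\tilde f_0-\tilde\lambda\tilde f_1f_0,\qquad \Xi_1=(1-\lambda)\tilde f_0-(1-\tilde\lambda)f_0.$$

**Lemma 1** *If the components of $\theta$ and $\tilde\theta$, and also $\pi_1$, are bounded away from zero and infinity, then*
$$\Psi=(a/N)(\Xi_0+\Xi_1a), \tag{A.1}$$
$$\tilde f_1-f_1=-y\,\phi_{\tilde\lambda}+O(|\Psi|+|G|), \tag{A.2}$$
$$\Xi_1=y\,\frac{f_0(f_1+\tilde\lambda f_0)}{N+\tilde\lambda f_0}+O(|\Psi|+|G|). \tag{A.3}$$

*Proof.* By (3.1), $b=f_0a/N$, which gives (A.1). Substituting $\tilde f_0=f_0+G-(\tilde f_1-f_1)$ yields
$$\Xi_0+\Xi_1a=GN-(N+\tilde\lambda f_0)(\tilde f_1-f_1)-yf_0(f_1-a),$$
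$$\Xi_1=(1-\lambda)\{G-(\tilde f_1-f_1)\}+yf_0.$$
The first identity gives (A.2). Insert (A.2) in the second and use $N+(1-\lambda)(f_1-a)=f_1$ to get (A.3). ∎

The candidate (2.4) has $\Psi=G=0$, so (2.3) follows from (A.2).

**Proof of Theorem 1.** The functions $a$ and $\pi_1$ fail to be locally $C^\gamma$ at the same points. Suppose that $\tilde\theta$, with some verification rule, produces the same observed law. Then $G=\Psi=0$ almost everywhere. By (A.2), (A.3) and continuity,
$$|\tilde f_1-f_1|\asymp|y|\asymp|\Xi_1|$$
everywhere. If $y(z)\neq0$, then (A.1) gives $a=-\Xi_0/\Xi_1$ almost everywhere near $z$, so $z\notin\mathcal S$. Hence $y$ and $\tilde f_1-f_1$ vanish on $\mathcal S$. If $y$ is constant and $\mathcal S$ is nonempty, they vanish everywhere.

Conversely, let $\beta<\infty$ and $z\notin\mathcal S$. Let $l-\lambda$ be a nonnegative smooth bump, positive at $z$ and supported in a small neighborhood on which $a$ is $C^\gamma$. By (2.3), the construction (2.4) stays in the model and changes both $f_1(z)$ and $\lambda(z)$. It leaves $f_1$ unchanged outside the neighborhood, so it also changes $f$. If $\beta=\infty$ and $\mathcal S$ is empty, then $a\in C^\gamma$, and any constant $l\ne\lambda$ can be used. ∎

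**Proof of Theorem 2.** Let tildes denote another specification with the same observed law. Put $x(z)=\log\pi_0(z)$ and $s_j=\log(f_j/\tilde f_j)$. Equality of $a$ and of $b$ under the two specifications gives
$$\Lambda(x)+s_1=\tilde\Lambda(x+s_0).$$

Suppose that a continuously differentiable function $H(z,x)$ vanishes on the graph of $x(\cdot)$. Then $\partial_xH$ also vanishes on the graph, at interior points $z$. Otherwise the implicit function theorem would make $x(\cdot)$ continuously differentiable on an open set. Applying this fact twice, we obtain
$$\Lambda'(x)=\tilde\Lambda'(x+s_0),\qquad \Lambda''(x)=\tilde\Lambda''(x+s_0)\ne0.$$

On a small ball, therefore, $x+s_0=\chi(x)$, where $\chi=(\tilde\Lambda')^{-1}\circ\Lambda'$ is defined through a local inverse. The image of the ball under $x(\cdot)$ is an interval, and $\chi'=1$ on it. Hence $s_0$ is constant on the ball. So is $s_1=\tilde\Lambda(x+s_0)-\Lambda(x)$, whose derivative in $x$ is zero on that interval.

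Thus $\tilde f_j=c_jf_j$ for constants $c_j$. Since $g$ is observed, $(c_0-1)f_0+(c_1-1)f_1=0$. As $f_1/f_0$ is not constant, $c_0=c_1=1$. ∎

**Proof of Theorem 3.** Let $w_\varphi=\varphi^\flat Qa$. Define $\mu_J$, $\mu_*$ and $\Gamma$ by replacing the three kinds of sample moments in $\hat\Gamma$ with $\int\varphi\Psi$, $\int\varphi G$ and $\int w_\varphi\Psi$. Then $\Gamma(\theta)=0$.

Put $v=(a,b,ab)$. Since $b=f_0a/N$, each $\|v_i\|_\alpha$ is bounded. We use repeatedly that the projections are bounded in sup norm on each cube, and that norms on polynomials of fixed degree are equivalent.

*Step 1: the population criterion controls the error.* We claim that for every $\tilde\theta\in\Theta$,
$$|\tilde\theta(z_0)-\theta(z_0)|\lesssim\Gamma(\tilde\theta)+\ell^\gamma+h^\beta+\delta^{\gamma-\alpha}. \tag{A.4}$$
Put $Y=\sup_I|y|$, $x_J=\sup_J|\tilde\theta-\theta|$ and $\rho_J=\sup_J(|\Psi|+|G|)$. By (A.2), $x_J\lesssim Y+\rho_J$.

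By (3.1), $\Psi=\sum_i(\tilde s_i-s_i)v_i$, where $s$ is the true value of $\tilde s$. On $J$, the factor $\tilde s_i-s_i$ is within $O(\ell^\gamma)$ of a polynomial of degree at most $r$ and size $O(x_J+\ell^\gamma)$. The factor $v_i$ is within $O(\ell^\alpha)$ of a bounded polynomial of degree at most $r$. So $\Psi$, and likewise $G$, is within $O(\ell^\gamma+x_J\ell^\alpha)$ of a polynomial of degree at most $2r$. Hence $\rho_J\lesssim\mu_J+\ell^\gamma+x_J\ell^\alpha$. For small $\ell$ this gives
$$\rho_J\lesssim\mu_J+\ell^\gamma+Y\ell^\alpha. \tag{A.5}$$

It remains to bound $Y$. Let $\varphi$ be the Taylor polynomial of $y$ on $I$, so that $|y-\varphi|\lesssim h^\beta$ there. Put $\|\varphi\|=\sup_I|\varphi|$. Fix a $\delta$-cube $S\subset J$, and let $a^\circ$ be the Taylor polynomial of $a$ at $z_S$. By (A.1), $\Psi(z)=H\{z,a(z)\}$, where
$$H(z,x)=\frac{x\{\Xi_0(z)+\Xi_1(z)x\}}{\lambda(z)f_1(z)+\{1-\lambda(z)\}x}.$$
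For small $\delta$, the denominator is bounded below for $x$ between $a(z)$ and $a^\circ(z)$. For such $x$, (A.1) and (A.3) give
$$\partial_xH(z,x)=k(z)y(z)+O(\rho_J+Y\delta^\alpha),\qquad k=\frac aN\cdot\frac{f_0(f_1+\tilde\lambda f_0)}{N+\tilde\lambda f_0}\ge c.$$
The function $k$ is Hölder of order $\alpha\wedge1$, and $|\varphi(z)-\varphi(z_S)|\lesssim\|\varphi\|\delta/h$. Put $\varepsilon=\delta^{\alpha\wedge1}+\delta/h$. The mean value theorem then gives, on $S$,
$$\Psi=H(\cdot,a^\circ)+k(z_S)\varphi(z_S)(a-a^\circ)+O\{\delta^\alpha(\rho_J+h^\beta+Y\varepsilon)\}.$$

The function $H(\cdot,a^\circ)$ has bounded $C^\gamma$ norm on $S$, so it is within $O(\delta^\gamma)$ of a polynomial of degree at most $r$. The function $Qa$ is orthogonal to such polynomials, and $\int_SQa\,(a-a^\circ)=\int_S(Qa)^2$. Multiply the last display by $\varphi(z_S)Qa$, integrate over $S$, and sum over $S\subset I$. By (4.3),
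$$\operatorname{avg}_S\varphi(z_S)^2\lesssim\|\varphi\|\big(\mu_*+\operatorname{avg}_J\rho_J+h^\beta+\delta^{\gamma-\alpha}+Y\varepsilon\big).$$
For small $\delta/h$, the left side is at least $c\|\varphi\|^2$. Now use $Y\le\|\varphi\|+Ch^\beta$ and (A.5), and absorb the small multiples of $Y$. This bounds $Y$ by the right side of (A.4). Applying (A.5) to $J_0$, together with $x_{J_0}\lesssim Y+\rho_{J_0}$, proves (A.4).

*Step 2: a maximal inequality.* Let $X$ be a random linear functional and $V$ a finite measure. Suppose that $\mathrm EX(\chi)^2\le V(J')\|\chi\|_\infty^2$ whenever $\chi$ is a polynomial of degree at most $r$ restricted to a dyadic cube $J'$ of side at least $\ell$. Then
$$\mathrm E\sup_{\|s\|_\gamma\le C}X(\Pi^r_\ell s)^2\lesssim V([0,1]^m). \tag{A.6}$$
To see this, write $\Pi_\ell^rs$ as a telescoping sum over dyadic levels. On each cube of side $2^{-j}$, the $j$th term is a combination of rescaled monomials with coefficients $O(2^{-j\gamma})$. By the Minkowski and Cauchy–Schwarz inequalities, the square root of the left side of (A.6) is at most a constant times
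$$\sum_j2^{-j\gamma}\sum_{J'}V(J')^{1/2}\le V([0,1]^m)^{1/2}\sum_j2^{-j(\gamma-m/2)}.$$
The last series converges because $\gamma>m/2$.

*Step 3: stochastic errors.* For fixed $w$, the mean of $\hat M_\epsilon(w)$ is $\int w\Psi_\epsilon$, where
$$\Psi_\epsilon=\bar s_1a+\bar s_2b+\bar s_3b\,\Pi_\epsilon^{4r}a.$$
Put $\nu_\epsilon=n^{-1}\{1+(n\epsilon^m)^{-1}\}$. We have $\mathrm E\hat a_\epsilon(z)^2\lesssim n\nu_\epsilon$. Conditioning on the second subsample therefore gives
$$\operatorname{Var}\mathbb P_1[w\chi\hat a_\epsilon B]\lesssim\nu_\epsilon\|w\chi\|_2^2+n^{-1}\|\Pi^{4r}_\epsilon(w\chi b)\|_2^2\lesssim\nu_\epsilon\|w\chi\|_2^2.$$
The two linear terms of $\hat M_\epsilon$ obey the same bound. By (A.6),
$$\mathrm E\sup_\Theta\Big|\hat M_\epsilon(w)-\int w\Psi_\epsilon\Big|^2\lesssim\nu_\epsilon\|w\|_2^2. \tag{A.7}$$
For $w\in\Phi_J$, after the normalization in $\hat\mu_J$, this is $O(V_1)$. So is the variance of $\ell^{-m}\mathbb P_1\varphi$.

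For $\hat w=\varphi^\flat\widehat{Qa}$, apply (A.7) conditionally on the third subsample. Since $\mathrm E\|\hat w\|_2^2\lesssim h^m\{\delta^{2\alpha}+(n\delta^m)^{-1}\}$, the normalized contribution is $O(V_2)$.

We must also control $\int(\hat w-w_\varphi)\Psi_{\epsilon_2}$. For $v'\in\{a,b,b\Pi^{4r}_{\epsilon_2}a\}$ and $\chi$ as in Step 2,
$$\int(\hat w-w_\varphi)\chi v'=(\mathbb P_3-\mathrm E)\big[A\varphi^\flat Q(\chi v')\big].$$
On each $\delta$-cube, $v'$ is within $O(\delta^\alpha)$ of a polynomial of degree at most $r$. Hence $|Q(\chi v')|\lesssim\delta^\alpha\|\chi\|_\infty$. By (A.6), the expected squared supremum over $\Theta$ is $O(h^m\delta^{2\alpha}/n)$. After normalization this is again $O(V_2)$.

*Step 4: bias.* We have
$$\int w(\Psi_\epsilon-\Psi)=\sum_i\int w(\bar s_i-\tilde s_i)v_i+\int w\bar s_3b\,(\Pi_\epsilon^{4r}a-a).$$
On each $\epsilon$-cube, the product of $w\bar s_3$ with the Taylor polynomial of $b$ has degree at most $4r$. It is thus orthogonal to $\Pi_\epsilon^{4r}a-a$, and the last term is $O(\epsilon^{2\alpha}\|w\|_1)$.

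For $w\in\Phi_J$, the sum over $i$ is $O(\ell^\gamma\|w\|_1)$. For $w=w_\varphi$, note that $\bar s_i-\tilde s_i$ is, on each $\delta$-cube, within $O(\delta^\gamma)$ of a polynomial of degree at most $r$ and size $O(\ell^\gamma)$. So $(\bar s_i-\tilde s_i)v_i$ is within $O(\ell^\gamma\delta^\alpha+\delta^\gamma)$ of a polynomial to which $w_\varphi$ is orthogonal. Since $\|w_\varphi\|_1\lesssim h^m\delta^\alpha$, all normalized biases are $O(\mathsf b)$.

*Conclusion.* Steps 3 and 4 and Minkowski's inequality give
$$\mathrm E\sup_\Theta|\hat\Gamma-\Gamma|^2\lesssim\mathsf b^2+V_1+V_2.$$
The selected candidate satisfies $\Gamma\le2\sup_\Theta|\hat\Gamma-\Gamma|+1/n$. Now (A.4) gives the bound for $\hat f_1$ and $\hat\lambda$ at every point. Since $\hat f_1\in[1/L,L]$, the bound passes to $\hat f$. ∎

**Proof of Theorem 4.**

*Step 1: upper bounds.* The five inequalities $e_*\ge e_i$ say, in order, that each of the following is bounded below by a positive constant:
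$$n\ell^{m+2\gamma},\quad n^2\ell^{m+2\gamma+m\gamma/(2\alpha)},\quad nh^m\delta^{2\gamma},\quad n^2h^m\delta^{2\gamma+2\alpha+m},\quad n^2h^m\delta^{2\gamma+m\gamma/(2\alpha)}. \tag{A.8}$$
When $e_*=e_i$, the $i$th quantity is of order one.

The third bound gives $n\delta^{2\gamma}\gtrsim1$. Since $2\gamma>m$, the conditions of Theorem 3 hold for large $n$. By (5.1), $\mathsf b\lesssim\Delta$, and the first two bounds in (A.8) give $V_1\lesssim\Delta^2$.

Because $\gamma\ge3m/4$, either $\alpha\ge m/4$ or $m+2\alpha\le2\gamma$. In the first case $n\epsilon_2^m\gtrsim1$, and in the second $n\delta^{m+2\alpha}\gtrsim1$. So one of the two bracketed factors in $V_2$ is bounded, and the last three bounds in (A.8) give $V_2\lesssim\Delta^2$. This proves the upper bound in (a). Jensen's inequality gives the upper bound in (c).

For (b), fix $M_0$ using the smallest admissible $\alpha$, and set aside a fourth subsample. Use it to compute $\widehat{Qa}$ at the scale $\delta_0\asymp n^{-m/(2\gamma+m)^2}$. Let $\hat\alpha$ be $\log\|\widehat{Qa}\|_2/\log\delta_0$, truncated to the known interval.

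By (4.3) and Chebyshev's inequality, $\|\widehat{Qa}\|_2\asymp\delta_0^\alpha$ outside an event of probability
$$O\{(n\delta_0^{m+2\gamma})^{-1}\}=O(n^{-2/e_1})=O(\Delta^2).$$
Outside this event, $|\hat\alpha-\alpha|\lesssim1/\log n$. Using $\hat\alpha$ then changes the bandwidths and the weight $\delta^{-2\alpha}$ only by bounded factors, which does not affect the proof of Theorem 3. The loss is bounded, so the exceptional event contributes $O(\Delta^2)$.

*Step 2: reduction of the lower bound.* We shall construct densities $f^\omega$, indexed by $\omega\in\{0,1\}^{k_*}$, such that
$$\|f^\omega-f^{\omega'}\|_2^2\gtrsim\Delta^2k_*^{-1}\sum_i|\omega_i-\omega_i'|. \tag{A.9}$$
For each $\omega$ we construct a mixture $\bar P_\omega$ of $n$-fold products of laws in $\mathcal P_\alpha$, all having target $f^\omega$. It suffices to find a law $P_*$ with
$$\max_\omega\mathrm{KL}(\bar P_\omega,P_*)\le k_*/8. \tag{A.10}$$
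Indeed, let $\omega$ be uniform. The mutual informations between the individual bits and the data then sum to at most $k_*/8$. By Pinsker's inequality, every estimate of $\omega$ has expected Hamming error at least $k_*/4$. With (A.9), the risk is at least $c\Delta^2$. This is a form of Assouad's argument (Tsybakov, 2009).

We use two standard Hölder inequalities (Hörmander, 1976, Appendix A). The first is
$$\|\chi\chi'\|_s\lesssim\|\chi\|_s\|\chi'\|_\infty+\|\chi\|_\infty\|\chi'\|_s.$$
The second is $\|H(\chi)\|_s\lesssim1+\|\chi\|_s$, for smooth $H$ and vector-valued $\chi$ with range in a fixed compact set.

*Step 3: a rough rule.* Take a nonzero smooth $\psi\ge0$ supported in $[1/4,3/4]^m$, and let $\psi_S$ be its copy rescaled to a cube $S$. For a large power of two $K_0$ and arbitrary signs, put
$$W=\sum_{j\ge0}K_0^{-j\alpha}\sum_{S\text{ of side }K_0^{-j}}\pm\psi_S.$$
Derivatives of order $i$ of the $j$th level are $O(K_0^{j(i-\alpha)})$. Since $\alpha$ is not an integer, splitting the sum at $K_0^{-j}\approx|z-z'|$ shows that $\|W\|_\alpha\le C$.

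Consider a cube of side $K_0^{-j}$. Level $j$ has root mean square distance $c_\psi K_0^{-j\alpha}$ from the polynomials of degree at most $2r$, where $c_\psi>0$. The finer levels sum to $O(K_0^{-j\alpha}K_0^{-\alpha})$. The coarser levels are within $O(K_0^{-j\alpha}K_0^{\alpha-2r-1})$ of such a polynomial. The constants in these two bounds do not grow with $K_0$. For large $K_0$, then, $W$ satisfies (4.2) on these cubes with a constant independent of the signs. It does so on all dyadic cubes, since each contains one of these of comparable size.

Set $a=1/4+\tau z_1+\tau^2W$, where $z_1=t$ and $\tau>0$ is small and fixed. For small $\kappa$, this $a$ satisfies (4.2). It continues to do so after any perturbation of sufficiently small $C^\alpha$ norm. All signs in $W$ are $+$ except in Step 7.

*Step 4: two families.* Take $g\equiv1$, $f_1=d$ and $f_0=1-d$. Given $Z$, the three observed categories have probabilities $(a,b,1-a-b)$, where
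$$b=\mathcal B(d,\lambda,a)=\frac{(1-d)a}{\lambda d-(\lambda-1)a}.$$
We work near $(d,\lambda,a)=(1/2,2,1/4)$, where these probabilities are bounded below. Let $c_0>0$ be a small constant, chosen last.

Family A is used when $e_*>\max(e_3,e_4,e_5)$. It has $k_*=\ell^{-m}$ and
$$\lambda_\omega=2,\qquad d_\omega=\tfrac12+c_0\Delta\sum_J\omega_J\psi_J,$$
where $J$ runs over all $\ell$-cubes.

Family B is used otherwise. It has $k_*=h^{-m}$ and $\lambda_\omega=2+c_0\Delta\sum_I\omega_I\psi_I$, where $I$ runs over all $h$-cubes. When $\beta=\infty$, take $\lambda_\omega=2+c_0\Delta\omega$ instead. Round $\delta$ to a power of $1/K_0$. Write $a=a^<+\xi$, where $\xi$ collects the levels of $\tau^2W$ with side at most $\delta$. Then
$$|\xi|\lesssim\delta^\alpha,\qquad \|a^<\|_\gamma\lesssim\delta^{\alpha-\gamma}\asymp\Delta^{-1}.$$
Define
$$d_\omega=\frac12-\frac{(\lambda_\omega-2)(1-2a^<)}{2(\lambda_\omega+2-2a^<)}. \tag{A.11}$$
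Direct substitution shows that
$$\mathcal B(d_\omega,\lambda_\omega,a^<)=\mathcal B(\tfrac12,2,a^<). \tag{A.12}$$
Thus the change in $d$ hides the change in $\lambda$ at all scales coarser than $\delta$. The Hölder inequalities give
$$\|d_\omega-\tfrac12\|_\gamma\lesssim c_0\Delta(h^{-\gamma}+\delta^{\alpha-\gamma})\lesssim c_0.$$
Both families therefore lie in $\mathcal P_\alpha$ for small $c_0$.

We next check (A.9). In the constructions with bumps, $d_\omega$ separates as in (A.9). Also $d_\omega=1/2$ on a fixed set of measure at least $1/2$. On that set, $f^\omega-f^{\omega'}$ determines the difference between the normalizing constants. Hence $\|d_\omega-d_{\omega'}\|_2\lesssim\|f^\omega-f^{\omega'}\|_2$, and (A.9) follows.

In Family B with $\beta=\infty$, the density for $\omega=0$ is uniform. For $\omega=1$, the right side of (A.11) has derivative at least $cc_0\Delta$ with respect to $a^<$, and $a^<=1/4+\tau z_1+O(\tau^2)$. So its values on $\{z_1>3/4\}$ exceed those on $\{z_1<1/4\}$ by at least $cc_0\Delta$. This gives (A.9) both for $f$ and for $f_T$. Under the condition in (c) we have $e_3\ge e_1\ge e_2$, so this is the case that applies there.

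Finally, put $\zeta_\omega=\mathcal B(1/2,2,a)-\mathcal B(d_\omega,\lambda_\omega,a)$. Let $\ell_*=\ell$ in Family A and $\ell_*=\delta$ in Family B. In Family A, $\zeta_\omega$ is $d_\omega-1/2$ times a smooth function of $(d_\omega,a)$. In Family B, (A.12) shows that it is $(\lambda_\omega-2)\xi$ times a smooth function of $(\lambda_\omega,a^<,\xi)$. In both families, therefore,
$$\|\zeta_\omega\|_\infty\lesssim c_0\ell_*^\gamma,\qquad \|\zeta_\omega\|_\alpha\lesssim c_0\ell_*^{\gamma-\alpha}. \tag{A.13}$$

*Step 5: the cases $e_*=e_1$ and $e_*=e_3$.* No mixing is needed. Take $P_*$ to be the product law at $\omega=0$. By (A.13) and (A.8),
$$\mathrm{KL}\lesssim c_0^2n\ell_*^{2\gamma}\asymp c_0^2k_*.$$
This gives (A.10).

*Step 6: the cases $e_*=e_2>e_1$ and $e_*=e_5>e_3$.* Either inequality forces $\alpha<m/4$, and hence $2\alpha<\gamma$. We use the curvature of $\mathcal B$ to hide $\zeta_\omega$ behind fine random oscillations of $a$.

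Let $\epsilon\asymp\ell_*^{\gamma/(2\alpha)}$. Let $\eta^2=C_1c_0\ell_*^\gamma$, with $C_1$ large enough that $|\zeta_\omega|\le\eta^2/2$. For each $\epsilon$-cube $S$, take a rescaled smooth cutoff $\psi_S^*$ that equals 1 on $S$ and is supported in the doubled cube. Put $\vartheta=\sum_S\vartheta_S\psi^*_S$, with the $\vartheta_S$ independent and uniform on $[0,2\pi]$. At every point, $\vartheta$ is uniform modulo $2\pi$. Also $\|\cos\vartheta\|_\alpha\lesssim\epsilon^{-\alpha}$.

At $(d,\lambda)=(d_\omega,\lambda_\omega)$, write
$$\mathcal B(d,\lambda,a)=\frac{\mathcal K}{x}-\frac{1-d}{\lambda-1},\qquad x=\frac{\lambda d}{\lambda-1}-a,\qquad \mathcal K=\frac{\lambda d(1-d)}{(\lambda-1)^2}.$$
With $\bar\zeta=\zeta_\omega+\eta^2$, define $\mathcal A_\omega>0$ by
$$\mathcal A_\omega^2=\frac{\bar\zeta x^3(2\mathcal K+\bar\zeta x)}{(\mathcal K+\bar\zeta x)^2}.$$
Replace $a$ by $a+\mathcal A_\omega\cos\vartheta$. Since $\mathrm E(x-\mathcal A\cos\vartheta)^{-1}=(x^2-\mathcal A^2)^{-1/2}$, we get
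$$\mathrm E\,\mathcal B(d_\omega,\lambda_\omega,a+\mathcal A_\omega\cos\vartheta)=\mathcal B(\tfrac12,2,a)+\eta^2.$$
Thus the vector $q_\vartheta$ of category probabilities has a mean $q_*$ that does not depend on $\omega$. Moreover $|q_\vartheta-q_*|\lesssim\eta$.

The ratio $\mathcal A_\omega/\eta$ is a smooth function of $(\zeta_\omega/\eta^2,\bar\zeta,d_\omega,\lambda_\omega,a)$. By (A.13) and $2\alpha<\gamma$,
$$\|\mathcal A_\omega\cos\vartheta\|_\alpha\lesssim\eta\epsilon^{-\alpha}+\|\zeta_\omega\|_\alpha/\eta\lesssim\sqrt{c_0}.$$
So every perturbed law lies in $\mathcal P_\alpha$.

Let $P_*$ be the product law given by $q_*$, and let $\vartheta'$ be an independent copy of $\vartheta$. Then
$$1+\chi^2(\bar P_\omega,P_*)=\mathrm E(1+\mathcal V)^n\le\mathrm E\exp(n\mathcal V),\qquad \mathcal V=\int\sum_{j=1}^3\frac{(q_{\vartheta,j}-q_{*,j})(q_{\vartheta',j}-q_{*,j})}{q_{*,j}}.$$
The variable $\mathcal V$ has mean zero. Changing one of its $2\epsilon^{-m}$ independent phases changes it by $O(\eta^2\epsilon^m)$. The bounded differences inequality (McDiarmid, 1989) and (A.8) now give
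$$\mathrm{KL}\le\log(1+\chi^2)\lesssim n^2\eta^4\epsilon^m\asymp c_0^2n^2\ell_*^{2\gamma+m\gamma/(2\alpha)}\asymp c_0^2k_*.$$

*Step 7: the case $e_*=e_4$.* By (A.8), $n\delta^m\gtrsim1$ and $n\delta^{m+2\alpha}\lesssim1$. In Family B, replace $\xi$ by $\sigma_S\xi$ on each $\delta$-cube $S$, with independent random signs $\sigma_S$. This changes only signs in $W$, and it leaves $d_\omega$ unchanged. Take $P_*=\bar P_0$.

Let $q^<$ be the vector of category probabilities when $\xi$ is set to zero. By (A.12), it does not depend on $\omega$. Write the actual probabilities as $q^<(1+H_{\omega,\sigma})$. Then $H_{\omega,\sigma}$ has mean zero under $q^<$. It is a smooth function of $(\lambda_\omega,a^<,\sigma\xi)$ that vanishes at $\xi=0$. Taylor expansion gives
$$|H_{\omega,\sigma}|\lesssim\delta^\alpha,\qquad |H_{\omega,\sigma}-H_{0,\sigma}|\lesssim c_0\Delta\delta^\alpha,$$
$$|\mathrm E_\sigma H_{0,\sigma}|\lesssim\delta^{2\alpha},\qquad |\mathrm E_\sigma(H_{\omega,\sigma}-H_{0,\sigma})|\lesssim c_0\Delta\delta^{2\alpha}.$$

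Given the $Z_i$, the data in different cubes are independent. In a cube containing $n_S$ points, the likelihood ratio relative to $q^<$ is $\bar L_\omega=\mathrm E_\sigma\prod_i(1+H_{\omega,\sigma,i})$. The arithmetic–geometric mean inequality gives $\bar L_0\ge\exp(-Cn_S\delta^{2\alpha})$.

Expand the product over subsets of the $n_S$ points. Terms belonging to different subsets are orthogonal under $q^<$, so
$$\mathrm E_{q^<}(\bar L_\omega-\bar L_0)^2\lesssim c_0^2\Delta^2\Big\{n_S\delta^{4\alpha}+\sum_{j\ge2}\binom{n_S}jj^2(C\delta^\alpha)^{2j}\Big\}\lesssim c_0^2\Delta^2n_S^2\delta^{4\alpha}\exp(Cn_S\delta^{2\alpha}).$$
Combined with the lower bound on $\bar L_0$, this bounds the conditional $\chi^2$ divergence in the cube by an expression of the same form.

The count $n_S$ is binomial with mean $n\delta^m$, and $1\lesssim n\delta^m\lesssim\delta^{-2\alpha}$. Hence $\mathrm E\{n_S^2\exp(Cn_S\delta^{2\alpha})\}\lesssim n^2\delta^{2m}$. Summing over the $\delta^{-m}$ cubes and using (A.8),
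$$\mathrm{KL}\lesssim c_0^2n^2\delta^{2\gamma+2\alpha+m}\asymp c_0^2k_*.$$

In every case (A.10) holds for small $c_0$. This proves the lower bounds in (a) and (c). ∎

**Proof of Theorem 5.** The function $F_l$ is homogeneous of degree one, so $\nabla F_l(\hat q)\cdot\hat q=F_l(\hat q)$. By Taylor's theorem, uniformly in $l$,
$$\mathrm E\{U(l)\mid Z,\hat q\}=\nabla F_l(\hat q)\cdot q=F_l(q)+O(|\hat q-q|^2).$$
By (2.3), $gF_l(q)=f_1-(l-\lambda)\phi_l$. Put $\bar\phi_l=\int\phi_l\,d\mathbf x$. For any fixed weight $w$,
$$\frac1n\sum_iw(T_i)U_i(l)=\int w\{pf_T-(l-\lambda)\bar\phi_l\}\,dt+\mathcal R_w(l), \tag{A.14}$$
where
$$\mathrm E\sup_l\mathcal R_w(l)^2\lesssim\|w\|_2^2/n+\|w\|_1^2\varepsilon_n^4.$$
The bias part of this bound follows from (C3) and Minkowski's inequality. For the centered part $X(l)$, use $\sup_lX^2\lesssim\int\{X^2+(\partial_lX)^2\}\,dl$ and the boundedness of $U$ and $\partial_lU$.

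As a function of $a$ with $f_0,f_1$ fixed,
$$\frac{\partial\phi_l}{\partial a}=-\frac{f_0(f_1+lf_0)}{(N+lf_0)^2}\le-c.$$
By (C1) and (C2), $\bar\phi_l$ is therefore Lipschitz on each side of $t_0$ and has a jump of at most $-c\kappa$ there, uniformly in $l$.

Take $w(t)=K_h(t-t_0)-K_h(t_0-t)$. Then $\int wpf_T=O(h^\gamma)$, and $\int w\bar\phi_l\le-c\kappa/2$ for large $n$. The criterion defining $\hat\lambda$ is no larger at $\hat\lambda$ than at $\lambda$. Hence (A.14) gives
$$|\hat\lambda-\lambda|\lesssim h^\gamma+\sup_l|\mathcal R_w(l)|.$$
Since $\|w\|_2^2\lesssim1/h$ and $\|w\|_1\lesssim1$, this is the stated bound for $\hat\lambda$.

Now apply (A.14) at $l=\hat\lambda$, first with $w=K_h\{\pm(\cdot-t)\}$ and then with $w=1$. The numerator and denominator of $\hat f_T(t)$ estimate $pf_T(t)$ and $p$ with mean squared errors of the stated order. Truncation does not increase these errors, and it makes the ratio Lipschitz. ∎
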